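# Input Regularization for Integer Optimal Control in BV by Counting Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bociu, Manns, Severitt, and Strikwerda [3] proved that mollifying the control input of an integer optimal control problem yields objectives that $\Gamma$-converge to the original one. We prove their theorem by counting: a feasible control has at most as many jumps as its total variation, and mollification changes it only near these jumps and the ends of the time horizon. The proof needs no convolution inequality or approximation theorem, and it gives an explicit error bound. We also replace the long proofs of the companion results in [3]. Strict convergence of the trust-region homotopy follows from inspecting a single radius. The regularity results for poroelastic and poroviscoelastic systems follow from testing one equation with two functions.

## 1 Introduction

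This article concerns the problem

$$
\min_{w\in \mathrm{BV}(0,T)}\ j(w)+\alpha\,\mathrm{TV}(w)\quad\text{s.t.}\quad w(t)\in W\ \text{ for almost all (a.a.) } t\in(0,T). \tag{P}
$$

Here $\alpha,T>0$, the set $W\subset\mathbb Z$ is finite and nonempty, and $\mathrm{TV}$ is the total variation. Evaluating $j:L^2(0,T)\to\mathbb R$ typically involves solving a partial differential equation (PDE).

Leyffer and Manns [5] introduced a trust-region method for (P). Optimality conditions and subproblem solvers are studied in [8], multi-dimensional domains in [7], and a metric space framework in [6]. The analysis in [5] requires an $L^1$-bound on the Hessian of $j$, which fails for some PDEs.

Bociu, Manns, Severitt, and Strikwerda [3] enforce this bound by replacing $j$ with $j\circ K_\varepsilon$, where $K_\varepsilon$ is a mollification. Their main theorem [3, Theorem 4.8] states that the regularized objectives $\Gamma$-converge as $\varepsilon\to0$. They complement it with a strict convergence result for a homotopy in $\varepsilon$, and they determine when the Hessian bound holds for one-dimensional flows through deformable porous media. We know of no proofs of these results other than those in [3].

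**Contributions.** We prove the main theorem of [3] under its original hypotheses (Theorem 4.3). The proof in [3] is already short, but it combines three analytic tools: an upgrade from $L^1$- to $L^2$-convergence, Young's convolution inequality, and the $L^2$-convergence of mollifications, which rests on a density argument. We replace all three by measuring the set on which two bounded functions differ. The only fact we import is that feasible controls are step functions.

The savings in length are larger for the companion results. Our proof of [3, Proposition 4.11] needs no Taylor expansion, and it shows that the bound on the total variation assumed there holds automatically (Proposition 4.6). For [3, Theorems 5.5–5.7], two short energy estimates replace several pages of eigenfunction expansions and treat boundary and distributed controls together (Theorem 5.1). No result of [3] is used in our proofs.

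**Structure of the paper.** Section 2 fixes notation and collects the facts we need about functions of bounded variation. Section 3 states the trust-region algorithm. Section 4 proves the main theorem, which is independent of Section 3, and then treats the homotopy. Section 5 deals with the porous media equations, and Section 6 concludes.

## 2 Notation and Primer on Functions of Bounded Variation

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(0,T)$ and $(\cdot,\cdot)$ for $L^2$ inner products. We fix $M>0$ with $W\subset[-M,M]$.

**Functions of bounded variation.** The space $\mathrm{BV}(0,T)$ consists of all $v\in L^1(0,T)$ for which

$$
\mathrm{TV}(v):=\sup\Big\{\int_0^T v\,\phi'\,dt\ \Big|\ \phi\in C_c^1(0,T),\ |\phi|\le1\Big\}
$$

is finite. As a supremum of continuous functionals, $\mathrm{TV}$ is lower semicontinuous on $L^1(0,T)$. A sequence $w_n$ converges *weakly-\** to $w$ if $\|w_n-w\|_1\to0$ and $\mathrm{TV}(w_n)$ is bounded. It converges *strictly* if also $\mathrm{TV}(w_n)\to\mathrm{TV}(w)$. We denote the feasible set of (P) by $\mathrm{BV}_W(0,T)$.

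Every $v\in\mathrm{BV}(0,T)$ has a right-continuous representative whose pointwise variation, the supremum of $\sum_i|v(s_i)-v(s_{i-1})|$ over finite increasing sequences in $(0,T)$, equals $\mathrm{TV}(v)$ [1, Theorem 3.28]. If $v$ is feasible, this representative is $W$-valued, and each change of value adds at least $1$ to such a sum. Hence $v$ is a step function, and $\mathrm{TV}(v)$ is the sum of its jump heights; see also [5, Proposition 4.4]. In particular,

$$
v \text{ has at most } \mathrm{TV}(v) \text{ jumps, and } \mathrm{TV}(v)\in\mathbb Z. \tag{2.1}
$$

Outside the main theorem we also use compactness: a sequence that is bounded in $L^1(0,T)$ and in total variation has a weakly-\* convergent subsequence [1, Theorem 3.23]. A weak-\* limit of feasible controls is feasible, because a subsequence converges almost everywhere.

## 3 Sequential Linear Integer Programming Algorithm

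Let $j$ be Fréchet differentiable. The predicted and actual reductions of a step from the current iterate $w$ to a feasible control $v$ are

$$
\begin{aligned}
\operatorname{pred}(v)&:=(\nabla j(w),w-v)+\alpha\big(\mathrm{TV}(w)-\mathrm{TV}(v)\big),\\
\operatorname{ared}(v)&:=j(w)-j(v)+\alpha\big(\mathrm{TV}(w)-\mathrm{TV}(v)\big).
\end{aligned}
$$

We state the method of [5] with the two termination criteria used in [3].

**Algorithm 1.** *Input:* a feasible $w$, radii $\Delta^0,\Delta_{\min}>0$, and $\sigma,\theta\in(0,1)$.

1. Set $\Delta\leftarrow\Delta^0$.
2. Let $v$ maximize $\operatorname{pred}$ among the feasible controls with $\|v-w\|_1\le\Delta$.
3. If $\operatorname{pred}(v)<\theta\alpha$, return $w$.
4. If $\operatorname{ared}(v)\ge\sigma\operatorname{pred}(v)$, accept the step: set $w\leftarrow v$ and go to 1.
5. Halve $\Delta$. If $\Delta<\Delta_{\min}$, return $w$. Otherwise go to 2.

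The maximizer in line 2 exists by compactness and the lower semicontinuity of $\mathrm{TV}$.

## 4 Input Regularization

We first state the two regularity conditions that motivate the regularization. We then prove $\Gamma$-convergence, which needs neither of them, and finally turn to the homotopy.

**Assumption 4.1** ([3, 5]). The functional $j$ is twice Fréchet differentiable, and there is $C>0$ with $|\nabla^2j(w)(\phi,\xi)|\le C\|\phi\|_1\|\xi\|_1$ for all $w,\phi,\xi\in L^2(0,T)$.

**Assumption 4.2** ([3, Assumption 4.3]). The same holds with $C\|\phi\|_2\|\xi\|_2$ on the right-hand side.

**Regularization of control inputs.** Let $(\eta_\varepsilon)_{\varepsilon>0}$ be positive mollifiers: each $\eta_\varepsilon$ is smooth and nonnegative, has integral $1$, and vanishes outside $[-\varepsilon,\varepsilon]$. Extending controls by zero, we define

$$
K_\varepsilon w:=(\eta_\varepsilon*w)|_{(0,T)},\qquad j_\varepsilon:=j\circ K_\varepsilon,\qquad \hat j_\varepsilon:=j_\varepsilon+\alpha\mathrm{TV},\qquad \hat j:=j+\alpha\mathrm{TV}.
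$$

Since $|K_\varepsilon\phi|\le(\max\eta_\varepsilon)\|\phi\|_1$, the chain rule shows that $j_\varepsilon$ satisfies Assumption 4.1 whenever $j$ satisfies Assumption 4.2. The main theorem says that this modification is consistent with (P).

**Theorem 4.3** ([3, Theorem 4.8]). *Let $j:L^2(0,T)\to\mathbb R$ be continuous and let $\varepsilon_n\to0$. Then $\hat j_{\varepsilon_n}$ $\Gamma$-converges to $\hat j$ on $\mathrm{BV}_W(0,T)$, for both weak-\* and strict convergence. That is, for either notion of convergence and every feasible $w$:*

1. *every feasible sequence $w_n$ converging to $w$ satisfies $\hat j(w)\le\liminf_n\hat j_{\varepsilon_n}(w_n)$;*
2. *some feasible sequence $w_n$ converging to $w$ satisfies $\hat j_{\varepsilon_n}(w_n)\to\hat j(w)$.*

*Proof.* Let $v$ and $w$ be feasible. The value $(K_\varepsilon v)(t)$ is an average of $v$ over $[t-\varepsilon,t+\varepsilon]$. It therefore lies in $[-M,M]$, and it equals $v(t)$ unless $t$ is within distance $\varepsilon$ of $0$, of $T$, or of a jump of $v$. By (2.1), these exceptional $t\in(0,T)$ have measure at most $2\varepsilon(\mathrm{TV}(v)+1)$. The integer-valued functions $v$ and $w$ differ on a set of measure at most $\|v-w\|_1$. Outside these two sets we have $K_\varepsilon v=w$, so

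$$
\|K_\varepsilon v-w\|_2^2\le4M^2\Big(2\varepsilon\big(\mathrm{TV}(v)+1\big)+\|v-w\|_1\Big). \tag{4.1}
$$

If $w_n\to w$ weakly-\* or strictly, the right-hand side tends to zero for $v=w_n$ and $\varepsilon=\varepsilon_n$. Hence $j_{\varepsilon_n}(w_n)\to j(w)$. The lower semicontinuity of $\mathrm{TV}$ now gives the first claim, and the constant sequence $w_n=w$ gives the second. $\square$

**Remark 4.4.** The last sentence of the proof is standard and is the same as in [3]. Inequality (4.1) is a step function counterpart of the classical bound $\varepsilon\,\mathrm{TV}(v)$ on the interior $L^1$-error of mollification [1, Lemma 3.24], which we do not use.

Compact support of the kernels is inessential. If $\eta_\varepsilon$ has mass $m$ outside $[-\rho,\rho]$, the same count gives (4.1) with $\rho$ in place of $\varepsilon$ on the right and an additional term $4M^2Tm^2$. Letting first $\varepsilon\to0$ and then $\rho\to0$ proves the theorem for every nonnegative approximate identity.

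Convergence of global minimizers follows in the usual way.

**Corollary 4.5.** *In the setting of Theorem 4.3, let $j$ be bounded below and let $w_n$ minimize $\hat j_{\varepsilon_n}$ on $\mathrm{BV}_W(0,T)$. Then $(w_n)$ has a weakly-\* convergent subsequence, and the limit of every such subsequence solves (P).*

*Proof.* For every feasible $v$ we have $\hat j_{\varepsilon_n}(w_n)\le\hat j_{\varepsilon_n}(v)\to\hat j(v)$. This bounds $\mathrm{TV}(w_n)$, so compactness applies. By the first claim of Theorem 4.3, every weak-\* cluster point $w$ satisfies $\hat j(w)\le\hat j(v)$. $\square$

The controls returned by Algorithm 1 need not be global minimizers. They still converge strictly along subsequences, because a short step that lowers the total variation gains almost $\alpha$. This mechanism goes back to [5] and is also used in [3, 6]. We apply it at one radius that is independent of $\varepsilon$ and of the iterate.

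**Proposition 4.6.** *Let Assumption 4.2 hold and fix $\Delta^0,\sigma,\theta$. For each $n$, apply Algorithm 1 to $j_{\varepsilon_n}$ with any feasible initial control and with $\Delta_{\min}=\Delta_n$, where $\varepsilon_n\to0$ and $\Delta_n\to0$. Then every run terminates, and the returned controls $w_n$ have uniformly bounded total variation. In particular, they have a weakly-\* convergent subsequence. Every such subsequence converges strictly in $\mathrm{BV}_W(0,T)$.*

The choice $\theta=1-3a/4$ with $0<a\le1-\sigma$ yields [3, Proposition 4.11], without its hypotheses that $j$ is bounded below and $\liminf_n\mathrm{TV}(w_n)<\infty$.

*Proof.* All mollified feasible controls lie in the bounded convex set $B:=\{f\in L^2(0,T)\mid |f|\le M\text{ a.e.}\}$. On $B$ we have

$$
\|\nabla j\|_2\le\Lambda:=\|\nabla j(0)\|_2+CM\sqrt T,
$$

so $j$ is $\Lambda$-Lipschitz and bounded there. Every accepted step lowers $\hat j_\varepsilon$ by at least $\sigma\theta\alpha$, and line 5 limits the number of consecutive rejections. Thus every run terminates.

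Set $\gamma:=\alpha\min\{1-\theta,(1-\sigma)/3\}$, so that

$$
\alpha-\gamma\ge\theta\alpha\qquad\text{and}\qquad 2\gamma\le(1-\sigma)(\alpha-\gamma). \tag{4.2}
$$

Fix a radius $r=2^{-i}\Delta^0$, $i\in\mathbb N$, with $\Lambda\sqrt{2Mr}\le\gamma$. For feasible $v,w$ with $\|v-w\|_1\le r$, Fubini's theorem gives $\|K_\varepsilon(w-v)\|_2^2\le2M\|K_\varepsilon(w-v)\|_1\le2Mr$. Since $(\nabla j_\varepsilon(w),w-v)=(\nabla j(K_\varepsilon w),K_\varepsilon(w-v))$, it follows that

$$
|j_\varepsilon(w)-j_\varepsilon(v)|\le\gamma\qquad\text{and}\qquad|(\nabla j_\varepsilon(w),w-v)|\le\gamma. \tag{4.3}
$$

We claim that a control $w$ returned by a run with $\Delta_{\min}\le r$ satisfies

$$
\mathrm{TV}(w)\le\mathrm{TV}(v)\quad\text{for all feasible } v \text{ with } \|v-w\|_1\le r. \tag{4.4}
$$

Otherwise some such $v$ has $\mathrm{TV}(v)\le\mathrm{TV}(w)-1$ by (2.1). By (4.3), every subproblem at $w$ with radius at least $r$ then has optimal value at least $\alpha-\gamma\ge\theta\alpha$. So $w$ can be returned only after the maximizer $v^*$ for the radius $r$ has been rejected. But (4.3) and (4.2) give

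$$
\operatorname{ared}(v^*)\ge\operatorname{pred}(v^*)-2\gamma\ge\sigma\operatorname{pred}(v^*),
$$

so $v^*$ is accepted. This proves (4.4), which applies to $w_n$ for all large $n$.

If a subsequence of $(w_n)$ converges weakly-\* to $\bar w$, then (4.4) gives $\mathrm{TV}(w_n)\le\mathrm{TV}(\bar w)$ eventually along it. By lower semicontinuity, the convergence is strict.

Finally, cover $(0,T)$ by finitely many open subintervals of length at most $r/(2M)$, say $N$ of them. Replacing $w_n$ on one of these by a constant from $W$ changes it by at most $r$ in $L^1$. It removes all jumps inside the subinterval and adds at most $4M$ to the variation at its ends. By (4.4), the removed jumps have total height at most $4M$. Hence $\mathrm{TV}(w_n)\le4MN$ for large $n$. $\square$

## 5 Application to Flows through Deformable Porous Media

**PDE model.** Let $Q:=(0,L)\times(0,T)$, $k,H_e>0$, and $H_v\ge0$. The one-dimensional system of [3, Section 5.2] for the displacement $u$ and the pressure $p$ is

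$$
\begin{aligned}
(H_vu_{xt}+H_eu_x-p)_x&=0, & u_{xt}-kp_{xx}&=S &&\text{in }Q,\\
u&=0, & p&=0&&\text{at }x=0,\\
H_vu_{xt}+H_eu_x-p&=0, & -kp_x&=\psi&&\text{at }x=L,
\end{aligned}
$$

with $u_x=0$ at $t=0$. It is *poroelastic* if $H_v=0$ and *poroviscoelastic* if $H_v>0$. These are the cases $\delta=0$ and $\delta>0$ of [3]. The control $w\in L^2(0,T)$ acts either on the boundary, $(\psi,S)=(w,0)$, or in the interior, $(\psi,S)=(0,\chi w)$ with a fixed nonzero $\chi\in L^2(0,L)$.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the $L^2$-norms over $(0,L)$ and $Q$, and set $V:=\{\phi\in H^1(0,L)\mid\phi(0)=0\}$.

A weak solution is a pair $u,p\in L^2(0,T;V)$, with $u\in H^1(0,T;V)$ if $H_v>0$, such that

$$
p=H_eu_x+H_vu_{xt} \tag{5.1}
$$

and, for a.a. $t$ and all $\phi\in V$,

$$
(u_x(t),\phi)+k\int_0^t(p_x,\phi')\,ds=\int_0^t\big((S,\phi)-\psi\,\phi(L)\big)\,ds. \tag{5.2}
$$

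Well-posedness is standard; see [2, 4] for the theory in higher dimensions. For $H_v=0$, the system is a heat equation for $p$. For $H_v>0$, eliminating $u_{xt}$ gives a coercive elliptic problem for $p(t)$ in terms of $u_x(t)$ and $w(t)$, and (5.1) becomes a linear ordinary differential equation for $u_x$ in $L^2(0,L)$.

Thus $Gw:=(u,p)$ defines a bounded linear operator $G:L^2(0,T)\to L^2(Q)^2$. For $\lambda\ge0$ and a target $z_d\in L^2(Q)^2$, which absorbs any uncontrolled sources, the reduced objective and its Hessian are

$$
j(w)=\tfrac12\|Gw-z_d\|_Q^2+\tfrac\lambda2\|w\|_2^2,\qquad \nabla^2j(w)(\phi,\xi)=(G\phi,G\xi)+\lambda(\phi,\xi). \tag{5.3}
$$

In particular, Assumption 4.2 always holds.

**Theorem 5.1.** *For either choice of control, there are constants $C,c>0$ such that all $w\in L^2(0,T)$ satisfy*

$$
\|Gw\|_Q\le C\|w\|_1\quad\text{if }H_v=0,\qquad\qquad \|Gw\|_Q\ge c\|w\|_2\quad\text{if }H_v>0.
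$$

*Consequently, Assumption 4.1 holds if and only if $H_v=0$ and $\lambda=0$.*

This contains [3, Theorems 5.5–5.7]. The condition $\chi\ne0$ is implicit in the last of these, since $\chi=0$ gives $G=0$. Both multipliers in the proof are classical. The first gives the $H^{-1}$ energy estimate for the heat equation, and the second is the usual velocity multiplier of poroviscoelasticity [2, 4].

*Proof.* We integrate the mass balance in space. Set $y(x,t):=\int_x^Lu_x(s,t)\,ds$. Let $\beta:=-1$ for the boundary control and $\beta(x):=\int_x^L\chi(s)\,ds$ for the interior control, so that $\beta\ne0$ in both cases. Inserting $\phi(x)=\int_0^xf(s)\,ds$ with arbitrary $f\in L^2(0,L)$ into (5.2) and applying Fubini's theorem gives $y(t)+k\int_0^tp_x\,ds=\beta\int_0^tw\,ds$. Hence $y\in H^1(0,T;L^2(0,L))$ and

$$
y_t+kp_x=w\beta,\qquad y(\cdot,0)=0. \tag{5.4}
$$

*Poroelastic case.* We have $p(0,t)=y(L,t)=0$ and $-y_x=u_x=p/H_e$. Integration by parts thus gives $(p_x,y)=\|p\|^2/H_e$. Put $b:=\|\beta\|\,\|w\|_1$ and $m:=\max_t\|y(t)\|$. Testing (5.4) with $y$ yields, for all $t$,

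$$
\frac12\|y(t)\|^2+\frac{k}{H_e}\int_0^t\|p\|^2\,ds=\int_0^tw\,(\beta,y)\,ds\le bm.
$$

The first term shows $m\le2b$, and the second then shows $\|p\|_Q^2\le2H_eb^2/k$. Together with $\|u\|_Q\le L\|u_x\|_Q=L\|p\|_Q/H_e$, this is the upper bound.

*Poroviscoelastic case.* Testing (5.1) with $u_{xt}$ and using $u_x(\cdot,0)=0$ gives

$$
H_v\|u_{xt}\|_Q^2+\frac{H_e}{2}\|u_x(\cdot,T)\|^2\le\|p\|_Q\|u_{xt}\|_Q .
$$

Hence $\|y_t\|_Q\le L\|u_{xt}\|_Q\le L\|p\|_Q/H_v$. Since $\beta\neq0$, there is $f\in C_c^1(0,L)$ with $(\beta,f)=1$. Testing (5.4) with $f$ recovers the control as $w=(y_t,f)-k(p,f')$. Therefore

$$
\|w\|_2\le\Big(\frac{L}{H_v}\|f\|+k\|f'\|\Big)\|p\|_Q,
$$

which gives the lower bound.

*The Hessian.* If $H_v=\lambda=0$, Assumption 4.1 follows from (5.3) and the upper bound. Otherwise there is $c'>0$ with $\nabla^2j(w)(\phi,\phi)\ge c'\|\phi\|_2^2$ for all $\phi$. For the indicator function of $(0,h)$, Assumption 4.1 would then give $c'h\le Ch^2$, which fails for small $h$. $\square$

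## 6 Conclusion

The $\Gamma$-convergence theorem of [3] reduces to inequality (4.1), which measures where a mollified step function can differ from another step function. Integrality also forces the trust-region method to return local minimizers of the total variation at a fixed radius, and this gives both compactness and strict convergence of the homotopy. For the porous media equations, the integrated mass balance (5.4) explains why regularization is needed. Without viscosity, the $L^1$-norm of the control bounds the state. With viscosity, the pressure bounds the $L^2$-norm of the control, which rules out an $L^1$-bound on the Hessian.
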